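# The Sharpest Density Contrast Reachable by the Zero-Flux Fokker-Planck Equation on a Convex Domain under a Large Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sharply the density of a swarm of reflected diffusions can vary in space when the drift, which is the control, has speed at most $M$. The domain is a convex set of diameter one in any dimension, the final time is fixed, and $M\to\infty$. The usual equilibrium feedback gives a density ratio of at most $e^{Mh}$ between points at distance $h$. We show that, for $1/M\le h\le 1/2$, the largest ratio attainable with time-dependent drifts is
$$\exp\Big((1+o(1))\,\frac{Mh}{2}\log^2\frac{e^2}{2h}\Big).$$
We also show that the narrowest edge across which the density can change by a fixed factor $\kappa>1$ has width $(2+o(1))\log\kappa/(M\log^2M)$. This gives an asymptotically sharp lower bound on the speed needed to reach a target with a given contrast. The bounds hold for all measurable drifts and all square-integrable initial densities. They are asymptotically attained by a collapsing spherical trap whose acceleration is described by the Lambert function.

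## I. INTRODUCTION

A large group of independent noisy agents can be described by its density, which solves a Fokker-Planck equation. The velocity field given to the agents is then a bilinear control for this equation. Controllability without a pointwise bound on the field was studied in [1], [2] on Euclidean space and in [3] on the torus.

Elamvazhuthi, Kuiper and Berman [4] required the field to be bounded and the agents to remain in an interval. They proved that every $W^{2,\infty}$ density with a positive lower bound can be reached exactly, in any time. With Kawski [5], they extended this to $W^{1,\infty}$ targets on multi-dimensional domains, including convex ones. In these results the bound on the field depends on the target, and its least possible value is not addressed. A swarm, however, has a fixed top speed $M$. The stabilizing field $\nabla\log f$ used in [4] respects this limit exactly when $\log f$ is $M$-Lipschitz. It is natural to ask how much sharper a target can be if it only has to be attained at one instant.

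Equivalently, one asks for the best constant in a Harnack inequality that compares two points *at the same time*. For diffusions with bounded drift, sharp bounds on the density at a single point are known [6], [7], as are local density bounds [8] and Hölder continuity of every order below one [9]. These results do not determine the ratio of two nearby values of one density as the drift bound grows. The classical parabolic Harnack inequality [10], [11] needs a time lag. Sharp dependence on the coefficients has recently been studied for elliptic equations [12], where time-dependent drifts do not arise.

In this paper we determine the equal-time constant to leading order in the exponent, on bounded convex domains of any dimension, as $M\to\infty$ (Theorem IV.8). The answer depends on the domain only through its diameter. In particular (Corollary IV.9), for a fixed final time and a fixed $\kappa>1$, a target that changes by a factor $\kappa$ over a distance $h\to0$ requires speed at least
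$$(2-o(1))\,\frac{\log\kappa}{h\log^2(1/h)},$$
and the constant $2$ cannot be improved. The equilibrium feedback needs speed at least $(\log\kappa)/h$.

The closest mechanism that we know of is due to Khanin, Khmelev and Sobolevskii [13]. For the inviscid Hamilton-Jacobi equation with quadratic Hamiltonian and a bounded potential, they showed that minimizers can reach speeds of order $\log T$ in time $T$, and no more. Their upper and lower bounds have different constants. We take two ideas from their work: comparing a trajectory with its chord at every time scale, and accelerating it with a moving step. Related integral inequalities for optimal trajectories underlie the Hölder estimates in [14]. In our problem diffusion is present, the drift is only measurable, and its effect on the action grows with the speed of the path. The growth law becomes a squared logarithm, and we solve the resulting extremal problem exactly, so that the two bounds match.

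## II. PROBLEM FORMULATION

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be open and convex with diameter $1$. The setting of [4] is $\Omega=(0,1)$. Each agent follows
$$dZ=v(Z,t)\,dt+\sqrt2\,dW+d\psi, \tag{1}$$
where $W$ is a standard Wiener process and $\psi$ is the normal reflection that keeps $Z$ in $\overline\Omega$. The field $v$ is measurable, and $\|v\|_\infty$ is the essential supremum of its Euclidean norm. The density of $Z$ satisfies
$$y_t=\Delta y-\nabla\cdot(vy)\ \text{ in }\Omega,\qquad \mathbf n\cdot(\nabla y-vy)=0\ \text{ on }\partial\Omega,\qquad y(\cdot,0)=y_0, \tag{2}$$
where $y_0\in L^2(\Omega)$ is a probability density.

**Problem II.1.** Given $T>0$ and $y_0$, determine the largest logarithmic contrast that speed $M$ can produce over a distance $h$:
$$H(M,h)=\sup\Big\{\log\frac{y(x',T)}{y(x,T)}:\ \|v\|_\infty\le M,\ \ x,x'\in\overline\Omega,\ \ |x-x'|\le h\Big\}.$$

The answer for large $M$ will be expressed through the functions
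$$\Psi(h)=\begin{cases}\dfrac h2\log^2\dfrac{e^2}{2h},&0<h\le\frac12,\\[2mm] 1,&h\ge\frac12,\end{cases}\qquad 
\Phi(M,h)=\begin{cases}M\Psi(h),&h\ge 1/M,\\[1mm] \dfrac{Mh}{2}\log^2\dfrac{e^2M}{2},&h\le 1/M.\end{cases}\tag{3}$$

## III. PRELIMINARIES AND NOTATION

We multiply lengths by $M$ and times by $M^2$, and renormalize the density. The domain becomes $\Omega_M=M\Omega$, with diameter $M$. The final time becomes $T_M=M^2T$, and the constraint becomes $|v|\le1$. **We use these variables in this section, in IV.1–IV.7 and in the Appendix.** Drifts are extended by zero after $T_M$ when needed.

Put $H_M(h)=H(M,h/M)$, $\Phi_M(h)=\Phi(M,h/M)$ and $\Psi_D(h)=D\Psi(h/D)$. Thus $\Phi_M(h)$ equals $\Psi_M(h)$ for $h\ge1$ and $h\Psi_M(1)$ for $h\le1$. The function $\Psi$ is concave and nondecreasing, with $\Psi(0+)=0$. Hence
$$\Psi_{cD}(ch)=c\Psi_D(h),\qquad \Psi_D(h)\ge h\ \ (h\le D),\qquad \Phi_M(h)\le h\Psi_M(1).\tag{4}$$

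Constants $C$ depend only on $\Omega$. Constants $C_\delta,c_\delta>0$ may also depend on a parameter $\delta\in(0,1)$. "For large $M$" means that $M\ge M_0$ and $T_M\ge M_0M$, for some $M_0=M_0(\Omega,\delta)$. For a random vector $X$, we write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

Solutions of (2) are weak solutions in $C_tL^2_x\cap L^2_tH^1_x$. We use four known facts.

**(F1) Local Harnack inequality** [10], [11]. Nonzero nonnegative solutions are continuous and positive on $\overline{\Omega}_M$ at positive times. If $0<\ell\le1$ and $y\ge0$ is a solution on the time interval $(t-\ell^2,t+\ell^2]$, then
$$y(z,t)\le C\,y(z',t+\ell^2)\qquad\text{for }|z-z'|\le2\ell .$$
At the boundary, this follows from the interior result by bi-Lipschitz flattening and even reflection. The constant is uniform for large $M$, and so is the bound $|B(z,\ell)\cap\Omega_M|\ge\ell^d/C$ for $z\in\overline\Omega_M$.

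**(F2) Neumann heat kernel** [15, Theorem 1.2]. The kernel $p^0_s$ of the Neumann heat semigroup $P_s$ satisfies the scale-invariant bound
$$|\nabla_zp^0_s(x,z)|\le Cs^{-(d+1)/2}e^{-|x-z|^2/(Cs)}.$$
Solutions of (2) are characterized by Duhamel's formula
$$y(x,t)=P_\tau[y(\cdot,t-\tau)](x)+\int_0^\tau\!\!\int_{\Omega_M}\nabla_zp^0_s(x,z)\cdot(vy)(z,t-s)\,dz\,ds.\tag{5}$$

**(F3) Reflected diffusions** [16], [17]. Reflected Brownian motion in a bounded convex set is a strong solution of (1) with $v=0$. Girsanov's theorem then gives a Markov solution of (1), on a filtration in which every martingale is a stochastic integral against $W$. Its transition density $p(z,t;x,t')$ is the fundamental solution of (2). By convexity,
$$(Z-z)\cdot d\psi\le0\qquad\text{for all }z\in\overline\Omega_M.\tag{6}$$

**(F4) Variational formula** [18]. Let $Z^{x,u}$ solve (1) from $x$, with $v$ replaced by a progressively measurable, square-integrable process $u$. If $g$ is continuous and positive on $\overline\Omega_M$, then
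$$\log P_\tau g(x)=\sup_u\ \mathbb E\Big[\log g(Z^{x,u}(\tau))-\frac14\int_0^\tau|u|^2\Big].$$

Finally, given $S>0$, we define a decreasing function $a:(0,S]\to[1,\infty)$ by
$$a(s)e^{a(s)}=eS/s.\tag{7}$$
So $a(s)$ is the Lambert function evaluated at $eS/s$, and $a(S)=1$. It satisfies
$$sa'=-\frac a{1+a},\qquad \big(s(1+a)^2\big)'=a^2+1,\qquad e^{1+a}=\frac{e^2S}{as}.\tag{8}$$

## IV. CONTROLLABILITY ANALYSIS

This section leads to Theorem IV.8, which answers Problem II.1. We begin with two estimates whose Gaussian exponents must be kept exactly. The first limits how fast agents can move.

**Lemma IV.1.** *Let $Z$ solve (1) with $v$ replaced by a progressively measurable process $u$. Then*
$$\|Z(t+s)-Z(t)\|\le\int_t^{t+s}\|u\|+\sqrt{2ds}.\tag{9}$$
*For $|v|\le1$ and large $M$,*
$$p(z,t;x,t+s)\le Cs^{-d/2}(1+s)^d\exp\Big(-\frac{(|x-z|-s-C\sqrt s)_+^2}{4s}\Big).\tag{10}$$

*Proof.* See Appendix A. ∎

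The second bounds the loss of density along a prescribed path.

**Lemma IV.2.** *Let $M$ be large, $U\ge1$, $1\le t_0<t_1$ and $\tau=t_1-t_0\le M$. Let $\gamma:[t_0,t_1]\to\overline\Omega_M$ be $U$-Lipschitz. Suppose that $|v(z,t)-\gamma'(t)|\le\beta(t)\le2U$ for almost every $(z,t)$ with $|z-\gamma(t)|\le\sqrt{t_1-t}$. Then*
$$\log\frac{y(\gamma(t_0),t_0)}{y(\gamma(t_1),t_1)}\le\frac14\int_{t_0}^{t_1}\beta^2+C\Big(1+\frac{U\tau}M\Big)^2(1+U\sqrt\tau).$$

*Proof.* See Appendix B. ∎

Taking a straight segment, with $U=\beta=1+|z-x|/s$, gives the following.

**Corollary IV.3.** *For large $M$, $0<s\le M$ and $t-s\ge1$,*
$$\log y(z,t-s)\le\log y(x,t)+\frac{(|z-x|+s+C\sqrt s)^2}{4s}.$$

We now reduce the upper bound to a scalar problem. We condition an agent to arrive at $x'$. For each $s$, we compare it with an agent that is diverted toward $x$ during the last $s$ units of time.

**Lemma IV.4.** *There is $C_1=C_1(\Omega)\ge d$ with the following property. Let $M$ be large, $t\ge2M$, $|x-x'|\le h$ and $0<s_0<M$. Put $K=\log\big(y(x',t)/y(x,t)\big)$. Then there is a nonnegative $\alpha\in L^2(0,M)$, constant on $(0,s_0)$, such that with $I(s)=\int_0^s\alpha$,*
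$$4K+\int_0^s\alpha^2\le\frac{\big(\min\{M,\,h+s+I(s)\}+s+C_1\sqrt s\big)^2}{s}+2d\log\frac s{s_0}+4d\log(1+s_0)\tag{11}$$
*for all $s\in[s_0,M]$.*

*Proof.* For $t'\le t-s_0$, let $X(t')=p(Z(t'),t';x',t)/y(x',t)$. This is a positive martingale with mean one, and it is bounded by (10). Write $dX=X\,\theta\cdot dW/\sqrt2$ and let $\mathbb Q=X(t-s_0)\,\mathbb P$. Under $\mathbb Q$, the process $Z$ has drift $v+\theta$. All norms in this proof are taken under $\mathbb Q$.

Let $F(s)=\mathbb E_{\mathbb Q}\log p(Z(t-s),t-s;x',t)$. Itô's formula for the bounded process $X\log X$, with localization, gives Föllmer's entropy identity [19]:
$$F(s_0)-F(s)=\frac14\int_{s_0}^s\|\theta(t-\sigma)\|^2\,d\sigma .$$
Set $\alpha(\sigma)=\|\theta(t-\sigma)\|$ for $\sigma>s_0$. On $(0,s_0)$, with $C$ as in (10), set
$$\alpha=s_0^{-1}\big\|(|Z(t-s_0)-x'|-s_0-C\sqrt{s_0})_+\big\|.$$
Applying (10) to $F(s_0)$ gives
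$$F(s)\le C-\frac d2\log s_0+d\log(1+s_0)-\frac14\int_0^s\alpha^2.\tag{12}$$
By (9) and the triangle inequality, $\rho=\|Z(t-s)-x\|$ satisfies
$$\rho\le\min\{M,\,h+s+I(s)\}+C\sqrt s.\tag{13}$$

Under $\mathbb Q$, the density of $Z(t-s)$ is $\varrho=y(\cdot,t-s)\,p(\cdot,t-s;x',t)/y(x',t)$. Taking logarithms and averaging,
$$\log y(x',t)=F(s)+\mathbb E_{\mathbb Q}\log y(Z(t-s),t-s)-\int\varrho\log\varrho .$$
By Corollary IV.3 and Minkowski's inequality, the middle term is at most $\log y(x,t)+(\rho+s+C\sqrt s)^2/(4s)$. Gaussians maximize entropy for a given second moment, so
$$-\int\varrho\log\varrho\le\frac d2\log\frac{2\pi e\rho^2}{d}\le\frac d2\log s+\frac{d\rho}{\sqrt s}+C.$$
The term $d\rho/\sqrt s$ and the additive constants are absorbed by enlarging the constant inside the square. Now (12) and (13) give (11). ∎

Next we solve (11) by comparison with an explicit barrier.

**Lemma IV.5.** *For each $\delta\in(0,1)$ there is $N=N(\Omega,\delta)\ge1$ such that, for large $M$, all $t\ge2M$ and all $h\in[N/\log^2M,\,M]$,*
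$$\log\frac{y(x',t)}{y(x,t)}\le(1+\delta)^{10}\,\Phi_M(h)\qquad\text{whenever }|x-x'|\le h.$$

*Proof.* If $h>M/2$, then (11) with $s_0=1$ and $s=M$ gives $K\le M+C\sqrt M$, which suffices. Assume from now on that $h\le M/2$.

*Step 1: the barrier.* Take $S=(1+\delta)M/4$ in (7), and let $c=4\sqrt{C_1}$. On $(0,S]$, define
$$\eta=cs^{-1/4},\qquad b=1+a+\eta,\qquad q=b^2,\qquad k=h+2s+C_1\sqrt s,\qquad J=sq-k,\qquad j=J'.$$
Then $k'=2+\eta^2/32$. By (8),
$$-sq'=2b\Big(\frac a{1+a}+\frac\eta4\Big),\qquad j=a^2-1+2\eta\Big(\frac{3(1+a)}4-\frac a{1+a}\Big)+\frac{15}{32}\eta^2.\tag{14}$$
The last expression is positive and increasing in both $a\ge1$ and $\eta>0$. So $j$ is positive and decreasing in $s$. Moreover,
$$q-j=k'-sq'=2b-\frac{2\eta}{1+a}+\frac{b\eta}2+\frac{\eta^2}{32}\ \ge\ 2b+\frac{(b-2)\eta}2 .$$
Using $b-2\ge\eta$ and $b^2\le2(b-2)^2+8$, we obtain
$$(q-j)^2-2qk'\ge2b(b-2)\eta+\frac{(b-2)^2\eta^2}4-\frac{b^2\eta^2}{16}\ge\frac{\eta^4}8=\frac{32C_1^2}{s}\ge\frac{2d}s .$$
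Since $(sq^2)'=2q(j+k')-q^2$, this says that
$$(sq^2)'+\frac{2d}s\le j^2.\tag{15}$$

Because $h<2S$, continuity gives $s_0\in(0,S)$ such that
$$h=s\Big(2a+\frac{(1+a)\eta}2\Big)\qquad\text{at }s=s_0.\tag{16}$$
At $s_0$, (14) gives $-sq'\ge h/s+\eta^2/2$. Therefore
$$J/s-j=-sq'-h/s-\eta^2/32\ge0\qquad\text{at }s=s_0 .$$
Redefine $j$ on $(0,s_0)$ to be the constant $J(s_0)/s_0$. Then $j$ is still positive and nonincreasing, and $\int_0^sj=J(s)$ for $s\ge s_0$.

Define $K_*$ by $4K_*=(2Jk+k^2)/s$ at $s=s_0$. Since $sq^2=(J+k)^2/s$, integrating (15) gives
$$4K_*+\int_0^sj^2\ge\frac{(J+k)^2}s+2d\log\frac s{s_0},\qquad s_0\le s\le S.\tag{17}$$

*Step 2: comparison.* Apply Lemma IV.4 with this $s_0$, and put $K'=K-d\log(1+s_0)$. We claim that $K'\le K_*$.

Suppose that $K'>K_*$. At $s=s_0$, inequality (11) gives $4K'\le(2Ik+k^2)/s$, so $I(s_0)>J(s_0)$. Let $\sigma$ be the first point of $(s_0,S]$ at which $I=J$, or let $\sigma=S$ if there is none. Then $\int_0^s(\alpha-j)\ge0$ for all $s\le\sigma$. Since $j$ is positive and nonincreasing, integration by parts gives $\int_0^\sigma j(\alpha-j)\ge0$. Hence $\int_0^\sigma\alpha^2\ge\int_0^\sigma j^2$, and (17) yields
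$$4K'+\int_0^\sigma\alpha^2>\frac{(J(\sigma)+k(\sigma))^2}{\sigma}+2d\log\frac\sigma{s_0}.$$
If $I(\sigma)=J(\sigma)$, this contradicts (11). Otherwise $\sigma=S$, and the fraction equals $Sq(S)^2\ge16S$. Comparing with (11) at $s=M$ then gives
$$4(1+\delta)M<\frac{(2M+C_1\sqrt M)^2}M+2d\log4,$$
which is false for large $M$. This proves the claim.

*Step 3: the size of $K_*$.* All functions are now evaluated at $s_0$. Put $\omega=\eta/(1+a)$. By (16),
$$k\ge2s(1+a),\qquad \eta s\le\omega h,\qquad \eta^2s\le2\omega h .$$
It follows that
$$K_*=\frac{b^2k}2-\frac{k^2}{4s}\le\frac{b^2h}2+2b\eta s+\frac{b^2\eta^2s}{32}\le\frac{b^2h}{2}(1+3\omega)\le\frac h2(1+a)^2(1+\omega)^5.\tag{18}$$
Let $L=\log(2e^2S/h)$. Since $2as\le h\le2as(1+\eta/2)$, the last identity in (8) gives
$$L\le1+a\le L+\frac{\omega(1+a)}2.\tag{19}$$

Suppose that $\omega>\delta$. Then (16) and $s=c^4/\eta^4$ give
$$h\le\frac{2s(1+a)\eta}\delta\le\frac{2c^4}{\delta^4(1+a)^2}.$$
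In particular $h\le c^4/\delta^4$, so $1+a\ge L\ge\frac12\log M$ for large $M$. Hence $h\le8c^4/(\delta^4\log^2M)$. We exclude this case by choosing $N=9c^4/\delta^4$.

Thus $\omega\le\delta$. By (18), (19) and (4),
$$K_*\le(1+\delta)^7\,\frac h2L^2=(1+\delta)^7\Psi_{4S}(h)\le(1+\delta)^8\Psi_M(h).$$
Next, $s_0\le h$, and $d\log(1+h)\le\delta\Psi_M(h)$ for large $M$. Indeed, $\Psi_M(h)\ge\frac h8\log^2M$ if $h\le\sqrt M$, and $\Psi_M(h)\ge\sqrt M$ otherwise. Therefore $K\le(1+\delta)^9\Psi_M(h)$. Finally, for large $M$ we have $\Psi_M(h)\le(1+\delta)\Phi_M(h)$ whenever $h\ge1/\log^2M$. ∎

At still smaller distances the drift is negligible, and a coupling argument for the heat semigroup gives the same slope.

**Lemma IV.6.** *Let $\delta$ and $N$ be as in Lemma IV.5. For large $M$ and $0<h\le N/\log^2M$,*
$$H_M(h)\le(1+\delta)^{10}\Phi_M(h)+2\delta .$$

*Proof.* Put $\lambda=(1+\delta)^{10}\Psi_M(1)$. Choose $N'=N'(\Omega,\delta)$ such that $\lambda N/\log^2M\le N'$ for large $M$. By Lemma IV.5 and (4),
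$$|\log y(z,t)-\log y(z',t)|\le\lambda|z-z'|+N'\qquad(t\ge2M).\tag{20}$$
Let $\tau=n^2/\lambda^2$, where $n=n(\Omega,\delta)$ is chosen below. Let $g=y(\cdot,T_M-\tau)$. Note that $\tau\to0$ as $M\to\infty$.

By (20) and Corollary IV.3, $y(z,T_M-s)\le Ce^{N'+\lambda|z-x|}y(x,T_M)$ for $s\le\tau$. Inserting this into (5) and using (F2), we get
$$|y(x,T_M)-P_\tau g(x)|\le Ce^{N'+Cn^2}\sqrt\tau\;y(x,T_M)\qquad\text{for all }x.\tag{21}$$

Now let $|x-x'|\le h$. In (F4), take a control $u$ that is within $\iota\in(0,1)$ of optimal for $x'$. Let $\bar u$ be its radial truncation to norm at most $2\lambda$, and put $\mu=|u-\bar u|$. By (6),
$$|Z^{x',u}(\tau)-Z^{x',\bar u}(\tau)|\le\int_0^\tau\mu .$$
Also $|u|^2-|\bar u|^2=\mu^2+4\lambda\mu$. Comparing the payoffs of $u$ and $\bar u$ by means of (20) gives $\mathbb E\int_0^\tau\mu^2\le4(N'+1)$. Hence
$$\mathbb E\int_0^\tau|u|\le2\lambda\tau+2\sqrt{(N'+1)\tau}.$$

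In the manner of [20], start a process $Z$ at $x$ with the same noise and with drift $u+(Z^{x',u}-Z)/(\tau-s)$ at time $s<\tau$. By (6), $|Z^{x',u}-Z|\le h(\tau-s)/\tau$. So the added drift has norm at most $h/\tau$, and the two processes meet at time $\tau$. Using this control in (F4) and letting $\iota\to0$, we find
$$\log\frac{P_\tau g(x')}{P_\tau g(x)}\le\lambda h+h\sqrt{\frac{N'+1}\tau}+\frac{h^2}{4\tau}\le\lambda h+\frac{N'\sqrt{N'+1}}n+\frac{N'^2}{4n^2}.$$
Choose $n$ so that the last two terms add up to at most $\delta$. The result follows from (21) for large $M$. ∎

We turn to the construction. The drift first gathers the swarm at one end of a diameter. It then pushes all agents toward a sphere that collapses onto the other end, $x$. The sphere moves faster than the speed limit, so the density on it falls. We accelerate it as much as possible while keeping the density at $x$ smaller than that at nearby points at the final time.

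**Lemma IV.7.** *Let $\delta\in(0,1)$, $S=M/(4+2\delta)$ and $U=(1+\log M)^2+2$. For large $M$ and $1\le h\le2S$,*
$$H_M(h+U)\ge\Psi_{4S}(h)-CU^6/\delta .$$
*The drift that achieves this does not depend on $y_0$.*

*Proof.* *Step 1: the radius of the trap.* Use (7) with the present $S$. Choose $s_0\in(0,S]$ with $2a(s_0)s_0=h$, and put $a_0=a(s_0)$. By (8), $a_0=\log(2eS/h)\le1+\log M$, and
$$K:=\Psi_{4S}(h)=\frac h2(1+a_0)^2 .$$
Let $\bar a$ equal $a_0$ on $(0,s_0]$, $a$ on $[s_0,S]$, and $1$ on $[S,2S]$. Define
$$R_0(s)=h+\int_0^s\bar a^2,\qquad A_0(s)=\frac14\int_0^s(\bar a^2-1)^2,\qquad E(s)=\frac{(R_0(s)+s)^2}{4s}-A_0(s).$$
Then $E\ge K$ on $(0,2S]$:

- On $(0,s_0]$, we have $E=\frac{h^2}{4s}+\frac h2(a_0^2+1)+a_0^2s\ge K$, with equality at $s_0$.
- On $[s_0,S]$, (8) gives $R_0+s=s(1+a)^2$ and $(s(1+a)^4)'=(a^2-1)^2$. So $E=K$ there. In particular, $R_0(S)=3S$ and $A_0(S)=4S-K$.
- On $[S,2S]$, we have $E=(S+s)^2/s-4S+K\ge K$.

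Put $R(s)=R_0(s)+\delta s$ and $A(s)=\frac14\int_0^s(R'-1)^2$. Then $1\le R'\le U-1$ and $R(2S)=M$. Also
$$A=A_0+\frac\delta2(R_0-h-s)+\frac{\delta^2s}4 .$$
Consequently,
$$\frac{(R(s)+s)^2}{4s}-A(s)\ge K+\delta s,\qquad A(2S)\le M-K-\frac{\delta M}{12}.\tag{22}$$

*Step 2: the drift.* Choose $x,x^*\in\overline\Omega_M$ with $|x-x^*|=M$, and let $r(z)=|z-x|$. Write $t(s)=T_M+1-s$ and $t_*=t(2S)$. Define
$$v(z,t)=-\nabla|z-x^*|\quad(t<t_*),\qquad v(z,t(s))=-\nabla\big|r(z)-R(s)\big|\quad(1\le s\le2S).\tag{23}$$

Let $\nu=1-\delta/24$, $\langle z\rangle=(1+|z-x^*|^2)^{1/2}$ and $V=e^{\nu\langle z\rangle}$. For the first drift in (23),
$$\Delta V+v\cdot\nabla V\le\Big(\nu^2+\frac{\nu d}{\langle z\rangle}-\frac{\nu|z-x^*|}{\langle z\rangle}\Big)V\le-c_\delta V+C_\delta .$$
Suppose that this drift is kept on after $t_*$, which does not change $y$ up to time $t_*$. By (6),
$$\mathbb EV(Z(t))\le e^{M+1-c_\delta t}+C_\delta .$$
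For large $M$, the right side is at most $C_\delta$ when $t\ge t_*-1\ge(M_0-1)M$.

We use this at time $t_*+1$ together with (F1). We also use it at time $t_*-1$, when half of the mass lies within $C_\delta$ of $x^*$, together with Corollary IV.3. This gives
$$y(z,t_*)\le C_\delta e^{-\nu|z-x^*|},\qquad y(x^*,t_*)\ge c_\delta.\tag{24}$$

*Step 3: outside the sphere.* Let
$$m=\max\{y(z,T_M):\ r(z)\le R(1)+1\},$$
and note that $R(1)+1\le h+U$. We claim that
$$\log y(z,t(s))\le\log m+A(s)+CU^3\sqrt s\qquad\text{if }r(z)=R(s),\ 1\le s\le2S.\tag{25}$$
This is clear for $s=1$. For $s>1$, let $\mathbf e=(z-x)/r(z)$ and consider the path
$$\gamma(t(\sigma))=x+\min\{R(s),\,R(\sigma)+\sqrt\sigma\}\,\mathbf e,\qquad1\le\sigma\le s .$$
It stays on the segment from $x$ to $z$ and is $U$-Lipschitz. It starts at $z$ and ends within $R(1)+1$ of $x$.

Since $R'\ge1$, the path is at rest for a time of at most $\sqrt s$. During that time we take $\beta=1$. While the path moves, every point within $\sqrt{\sigma-1}$ of it satisfies $r>R(\sigma)$. At such points $v=-\nabla r$, and $|\nabla r-\mathbf e|\le2/\sqrt\sigma$ because $R(\sigma)\ge\sigma$. So we may take $\beta=R'(\sigma)-1+3/\sqrt\sigma$. Then $\frac14\int\beta^2\le A(s)+CU\sqrt s$, and Lemma IV.2 gives (25).

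*Step 4: inside the sphere.* In the region $r<R(s)$ we have $v=\nabla r$. There, $g=e^{-r}y$ solves $g_t=e^{-r}\nabla\cdot(e^r\nabla g)$, with the Neumann condition on $\partial\Omega_M$. Define
$$G(z,t(s))=s^{-d/2}\exp\Big(\frac{(r-s)_+^2}{4s}\Big),\qquad \zeta=\frac{(r-s)_+}{2s}.$$
The function $G$ is $C^{1,1}$, and almost everywhere
$$\frac{G_t}G=\frac d{2s}+\zeta+\zeta^2\ge\frac{\Delta G+\nabla r\cdot\nabla G}G .$$
By convexity, its outward normal derivative on $\partial\Omega_M$ is nonnegative. So $G$ is a weak supersolution.

On the sphere we have $r+(r-s)^2/(4s)=(R+s)^2/(4s)$. Hence (25) and (22) give
$$\log\frac gG\le\log m-K-\delta s+CU^3\sqrt s\le\log m-K+\frac{CU^6}\delta.\tag{26}$$
At time $t_*$, (24) and the inequality $|z-x^*|+r\ge M$ give
$$\log\frac gG\le-M+\frac{\delta M}{24}+\frac d2\log M+C_\delta .$$
On the other hand, (25) at $z=x^*$, together with (22) and (24), gives
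$$\log m-K\ge-M+\frac{\delta M}{12}-CU^3\sqrt M-C_\delta .$$
So for large $M$, the final bound in (26) also holds at time $t_*$.

Let $\Gamma>m\exp(-K+CU^6/\delta)$. The function $(g-\Gamma G)_+$ vanishes at time $t_*$ and near the sphere. Extend it by zero outside the sphere and use it as a test function. This shows that $\int e^r(g-\Gamma G)_+^2$ is nonincreasing in time, so $g\le\Gamma G$ inside the sphere. At $(x,T_M)$ we have $G=1$ and $g=y$. Therefore
$$\log\frac{m}{y(x,T_M)}\ge K-\frac{CU^6}{\delta}. \qquad ∎$$

We can now state the main result, in the original variables.

**Theorem IV.8.** *Let $\Omega\subset\mathbb R^d$ be open and convex with diameter $1$, and let $\varepsilon\in(0,1)$. There is $M_0=M_0(\Omega,\varepsilon)$ such that, if $M\ge M_0$ and $MT\ge M_0$, then*
$$(1-\varepsilon)\,\Phi(M,h)\ \le\ H(M,h)\ \le\ (1+\varepsilon)\,\Phi(M,h)+\varepsilon$$
*for every probability density $y_0\in L^2(\Omega)$ and every $h\in(0,1]$. Here $\Phi$ is given by (3).*

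*Proof.* We work in the rescaled variables, with $\delta$ small in terms of $\varepsilon$. The upper bound is given by Lemmas IV.5 and IV.6.

For the lower bound, first let $M^\delta\le h\le M$. Apply Lemma IV.7 with
$$\hat h=\min\{h/(1+\delta/2),\ 2S\}$$
in place of $h$. For large $M$ we have $\hat h\ge1$ and $\hat h+U\le h$. By (4), $\Psi_{4S}(\hat h)=\Psi_M(h)/(1+\delta/2)$ and $\Psi_M(h)\ge M^\delta$. The error $CU^6/\delta$ is therefore negligible, and
$$H_M(h)\ge(1-\delta)\Phi_M(h).$$

Now let $h<M^\delta$, and put $n=\lceil M^\delta/h\rceil$, so that $M^\delta\le nh\le2M^\delta$. Dividing a segment into $n$ equal parts shows that $H_M(nh)\le nH_M(h)$. Hence, for large $M$,
$$H_M(h)\ge(1-\delta)\frac h2\log^2\frac{e^2M^{1-\delta}}4\ge(1-\delta)^4h\Psi_M(1)\ge(1-\delta)^4\Phi_M(h).\qquad ∎$$

**Corollary IV.9.** *Fix $\Omega$ and $y_0$ as in Theorem IV.8, and fix $T>0$ and $\kappa>1$.*

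1. *Let $w(M)$ be the infimum of $|x-x'|$ over all drifts with $\|v\|_\infty\le M$ and all pairs of points with $y(x',T)\ge\kappa\,y(x,T)$. Then*
$$w(M)\sim\frac{2\log\kappa}{M\log^2M}\qquad(M\to\infty).$$

2. *Let $M_*(h)$ be the infimum of $\|v\|_\infty$ over all drifts that steer $y_0$, at time $T$, to some density $f$ with $f(x')\ge\kappa f(x)$ for some $|x-x'|\le h$. Then*
$$M_*(h)\sim\frac{2\log\kappa}{h\log^2(1/h)}\qquad(h\to0).$$
*For $\Omega=(0,1)$, this remains true if $f$ is required to be positive and in $C^\infty([0,1])$.*

*Proof.* Suppose that $M\to\infty$ and $Mh\log^2M\to c\in(0,\infty)$. Then Theorem IV.8 gives $H(M,h)\to c/2$. For the first assertion take $h=c/(M\log^2M)$, and for the second take $M=c/(h\log^2(1/h))$. In each case, let $c$ approach $2\log\kappa$ from both sides.

For the last assertion, take $c>2\log\kappa$ and a drift that gives a ratio strictly above $\kappa$. Switch this drift off on $[T-\tau,T]$. The new terminal density is positive and smooth, and it converges uniformly to $y(\cdot,T)$ as $\tau\to0$. ∎

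**Remark IV.10 (Reaching versus holding).** On the interval, a positive density $f$ is stationary for (2) only if $v=f_x/f$. Holding a factor $\kappa$ across a distance $h$ therefore takes speed at least $(\log\kappa)/h$. By Corollary IV.9, some targets with this contrast, within the class considered in [4], can be reached with a speed that is smaller than $(\log\kappa)/h$ by the factor $(\frac12+o(1))\log^2(1/h)$. No target with this contrast can be reached at an asymptotically lower speed.

The gain is also present at fixed distances. At $h=0.01$, the limiting logarithmic contrast is $\Psi(h)/h\approx17.5$ times the equilibrium value.

**Remark IV.11 (Dependence on the size of the domain).** In the rescaled variables, consider drifts with $|v|\le1$ on the dilated domain $D\Omega$, at times $t$ with $t/D\to\infty$. Theorem IV.8 shows that the best constant in the inequality $y(x',t)\le \mathrm{const}\cdot y(x,t)$, for $|x-x'|\le1$, is
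$$\exp\big((\tfrac12+o(1))\log^2D\big)\qquad(D\to\infty).$$
So there is no equal-time Harnack inequality at unit distance whose constant depends only on the drift bound and the dimension. Even polynomial dependence on $D$ fails.

## V. CONCLUSION

For bounded convex domains and large speed limits, we have determined the leading order of the largest logarithmic density contrast that a bounded drift can create. This gives a necessary condition on reachable targets, which is sharp among targets with a prescribed contrast. It does not give the least speed for each individual target, and we have not determined the lower-order terms. Convexity is used throughout the proofs, and the corresponding question for domains with obstacles is left open.

## VI. APPENDIX

### A. Proof of Lemma IV.1

Let $D(\sigma)=\|Z(t+\sigma)-Z(t)\|$. By Itô's formula and (6),
$$D(\sigma)^2\le2ds+2\int_0^\sigma D(\sigma')\,\|u(t+\sigma')\|\,d\sigma'\qquad(\sigma\le s).$$
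The square root of the right side has derivative at most $\|u(t+\sigma)\|$. This proves (9).

Now let $|v|\le1$ and $Z(t)=z$. The function $(s+|\cdot-z|^2)^{1/2}$ has gradient of norm at most $1$ and Laplacian at most $d/\sqrt s$. By Itô's formula and (6), $|Z(t+s)-z|$ is at most $s+(d+1)\sqrt s$ plus a martingale with quadratic variation at most $2s$. Hence
$$\mathbb P\big(|Z(t+s)-z|\ge r\big)\le\exp\Big(-\frac{(r-s-(d+1)\sqrt s)_+^2}{4s}\Big).\tag{27}$$

Put
$$\xi=\frac{|x-z|}{\sqrt s},\qquad\ell=\frac{\min\{1,\sqrt s\}}{1+\xi},\qquad w=(\xi-\sqrt s-2d-4)_+ .$$
By (F1), and by (27) with $s+\ell^2$ in place of $s$,
$$p(z,t;x,t+s)\le C\ell^{-d}\,\mathbb P\big(|Z(t+s+\ell^2)-x|\le\ell\big)\le C\ell^{-d}\exp\Big(-\frac{sw^2}{4(s+\ell^2)}\Big)\le C\ell^{-d}e^{-w^2/4}.$$
The last step uses $w^2\ell^2\le s$. Finally,
$$\ell^{-1}\le Cs^{-1/2}(1+s)(1+w),\qquad(1+w)^de^{-w^2/4}\le Ce^{-(w-1)_+^2/4}.$$
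This proves (10). ∎

### B. Proof of Lemma IV.2

We use Moser's logarithmic estimate [10] with a moving weight. Fix a probability density $\chi$ with $\sqrt\chi\in C_c^\infty(\Omega)$, and let $\xi$ be a random point with density $\chi$. Put
$$w(t)=\sqrt{\min\{t-t_0,\ t_1-t\}},\qquad\Lambda=1+U\tau/M .$$
For $t_0<t<t_1$, let $\varrho(\cdot,t)$ be the density of
$$\Big(1-\frac wM\Big)\gamma+w\xi=\gamma+w\Big(\xi-\frac\gamma M\Big).$$
By convexity, $\varrho$ has compact support in $\Omega_M$, within distance $w$ of $\gamma$. It satisfies $\varrho_t+\nabla\cdot(\varrho u)=0$, where $u$ is the velocity of this random point. On the support of $\varrho$,
$$|u-\gamma'|\le|w'|+\frac{Uw}M\le\frac\Lambda w .$$
The field $n=\nabla\log\varrho$ satisfies $\int\varrho|n|^2=C/w^2$.

Let $g=\nabla\log y$. Since $y$ is continuous and positive, we may test (2) with $\varrho/y$. This gives, for almost every $t$,
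$$\frac d{dt}\int\varrho\log y=\int\varrho\,\big(|g|^2+g\cdot(u-v-n)+n\cdot v\big)\ge-\int\varrho\,\Big(\frac{|u-v-n|^2}4+|n|\Big).$$
By Minkowski's inequality and the bound $\beta\le2U$,
$$\frac d{dt}\int\varrho\log y\ge-\frac{\beta^2}4-C\Lambda^2\Big(\frac Uw+\frac1{w^2}\Big).$$

Let $\ell=\min\{1/U,\sqrt\tau/2\}$, and integrate over $[t_0+\ell^2,\,t_1-\ell^2]$. On this interval,
$$\int\frac{dt}w\le3\sqrt\tau,\qquad\int\frac{dt}{w^2}=2\log\frac\tau{2\ell^2}\le C(1+U\sqrt\tau).$$
At the two endpoints, $\varrho$ is supported within $\ell+U\ell^2\le2\ell$ of $\gamma(t_0)$ and $\gamma(t_1)$, respectively. So (F1) gives
$$\log y(\gamma(t_0),t_0)\le C+\int\varrho\log y\,\Big|_{t_0+\ell^2},\qquad\int\varrho\log y\,\Big|_{t_1-\ell^2}\le C+\log y(\gamma(t_1),t_1).$$
Combining these estimates proves the lemma. ∎
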